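# Sharp Error Bounds for Influence Estimation Without Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** By how much can message passing overestimate the spread of a cascade on a network with loops? For the *independent cascade* model, Lokhov and Saad showed that *dynamic message passing* (DMP) gives an upper bound on the influence, and that it is exact when every loop is longer than twice the time horizon. We strengthen the upper bound to a two-sided inequality, valid for every graph, initial condition and horizon. Suppose, for example, that transmission probabilities are at most $\beta\le 1/2$, that all loops are longer than $2r$, and that each node is seeded with probability at least $\delta$. Then DMP computes every marginal within a factor $(1+8\beta^r\delta^{-3/2})^2$, whatever the size, the degrees and the horizon. Every graph qualifies with $r=1$. For symmetric transmission at infinite time, the average error per node is $O(\beta/\delta)$. Matching examples show that the rates $\beta\delta^{-3/2}$ and $\beta/\delta$ are optimal up to constants, and that the threshold $\delta\asymp\beta^{2r/3}$ is sharp for $r=1,2,3,5$.

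## 1. Introduction

*Influence estimation* asks for the expected number of nodes that a diffusion reaches from a given initial condition. It arises in forecasting epidemics and is the basic subroutine of influence maximization [17]. In the Independent Cascade (IC) model the exact value is #P-hard to compute [11], so one must either simulate the process or use an analytical approximation.

Lokhov and Saad [18] proposed the algorithms DMPest and DMPinf, which iterate dynamic message-passing equations at a cost of $O(|E|)$ per time step. Their main theorem says that the output is an upper bound on the influence on every graph. They also show that it is exact on trees, and whenever the girth is at least $2T+1$, where $T$ is the horizon. Outside these cases the theorem does not limit the size of the error. They argue heuristically that the error should be small if loops are long or transmission probabilities are small.

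This paper gives a precise form of both claims. Let $p_i$ be the true activation probability of node $i$ and $\widehat p_i$ its DMP estimate. We prove that

$$
0\le \sqrt{\widehat p_i}-\sqrt{p_i}\le \frac{3\beta^r}{1-\beta}\sqrt{\chi_i},
$$

where $\chi_i$ is the third moment of the number of nodes that can reach $i$, taken on the event that $i$ stays inactive. We then bound $\chi_i$ in terms of the input, so that a single run of DMP certifies an interval around every marginal. No correlation decay, expansion or degree bound is assumed, and critical and supercritical cascades are covered. Finally, we construct instances on which the resulting rates are attained.

## 2. Related work

### 2.1 Sampling methods

Monte-Carlo simulation is the standard estimator [17]. Feng, Fu and Guo [13] recently obtained a fully polynomial randomized approximation scheme for two-terminal reliability, and hence for IC marginals, on all graphs. These guarantees are probabilistic. Our subject is the accuracy of one deterministic run of message passing.

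### 2.2 Analytical methods

The upper-bound property of message passing goes back to Karrer and Newman [16]. Besides [18], the closest work is that of Abbe, Kulkarni and Lee [1], who derive upper and lower bounds from nonbacktracking walks and assess their tightness experimentally. Cantwell and Newman [10] correct message passing for short loops. Požar and Krész [21] give a monotonically ordered hierarchy of higher-order DMP approximations and benchmark it. Allard and Hébert-Dufresne [6] observe that message passing for percolation can fail on graphs that are almost trees, yet work well on denser ones.

Rigorous accuracy results exist in more restricted settings. They include epidemics on locally convergent graph sequences [5, 19], mean-field approximations over bounded time intervals [14], and percolation on transitive graphs under the triangle condition [9]. To our knowledge, the worst-case error of DMP on general graphs had not been determined.

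### 2.3 Additional related work

Several of our tools come from percolation theory. Random seeding is the ghost field used by Aizenman and Barsky [2]. Fluctuation and martingale estimates for explored clusters appear in [3, 20]. Corollary 2(c) uses the tree-graph bound of Aizenman and Newman [4]. The lower bounds are built on the classical $n^{2/3}$ scale of critical random graphs, and borrow a tree-splitting argument from Hutchcroft [15]. The new ingredients are an exponential bound on the squared messages inside a cluster (Lemma 6) and a count of loop-closing edges that gains the factor $\beta^r$ (Lemma 7).

## 3. Model and Problem Definition

### 3.1 Model

Let $G=(V,E)$ be a finite simple graph with $n$ nodes, and let $\partial v$ be the set of neighbors of $v$. Each edge carries two arcs. The arc $u\to v$ is *live* with probability $b_{uv}$, and node $v$ is a *seed* with probability $s_v$, all independently. Directed networks correspond to setting some $b_{uv}$ to zero, and a fixed seed set to $\mathbf s\in\{0,1\}^V$. A node is active at time $T\in\{0,1,\dots,\infty\}$ if a live path of length at most $T$ leads to it from a seed.

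Throughout, $\beta$ and $r$ have the following meaning:

- $b_{uv}\le\beta<1$ for all arcs;
- $r\ge1$ is an integer such that the subgraph $G_0$ induced by $\{v:s_v<1\}$ has no cycle of length at most $2r$.

The second condition always holds for $r=1$.

### 3.2 Influence function and marginal probabilities

Fix $T$, and let $p_i$ be the probability that $i$ is active at time $T$. The influence is $\sigma=\sum_i p_i$. Let $\mathcal C_i$ be the set of nodes with a live path of length at most $T$ to $i$, including $i$ itself. Put

$$
N_i=|\mathcal C_i|,\qquad W_i=\prod_{v\in\mathcal C_i}(1-s_v).
$$

Then $1-p_i=\mathbb E W_i$. We define

$$
\chi_i=\mathbb E[W_iN_i^3]=\mathbb E\big[N_i^3\,;\ i\text{ is inactive at time }T\big].
$$

We omit the index $i$ when it is fixed.

## 4. Dynamic Message-Passing Method

### 4.1 DMP equations

Starting from $\widehat p_{v\to u}(-1)=0$, the equations of [18] are

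$$
\begin{aligned}
1-\widehat p_{v\to u}(t)&=(1-s_v)\prod_{y\in\partial v\setminus u}\big(1-b_{yv}\,\widehat p_{y\to v}(t-1)\big),\\
1-\widehat p_{v}(t)&=(1-s_v)\prod_{y\in\partial v}\big(1-b_{yv}\,\widehat p_{y\to v}(t-1)\big).
\end{aligned}\tag{1}
$$

By induction, these quantities are nondecreasing in $t$ and in $\mathbf s$. Their values at $t=\infty$ are the limits, which satisfy (1) with $\infty-1=\infty$. Write $\widehat p_i=\widehat p_i(T)$ and $\widehat\sigma=\sum_i\widehat p_i$.

### 4.2 The error of DMP on arbitrary graphs

Fix an order on $V$ and explore $\mathcal C_i$ by breadth-first search from $i$, using a first-in-first-out queue. A discovered node $v$ has a depth $d(v)$ and, unless $v=i$, a parent $\pi v$. If $d(v)<T$, its *candidate arcs* are the arcs $y\to v$ with $y\ne\pi v$. If $d(v)=T$, it has none. When $v$ is processed, its candidate arcs are examined in the order of their tails:

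- If $y$ is already discovered, the arc is *skipped* and its state is not revealed.
- Otherwise its state is revealed. If it is live, $y$ is discovered with parent $v$.

This search discovers exactly $\mathcal C_i$. The tree path of a node is its lexicographically first shortest live path to $i$, where paths are read starting from $i$.

Attach messages to candidate arcs and discovered nodes by

$$
a_{yv}=\widehat p_{y\to v}(T-d(v)-1),\qquad m_v=a_{v,\pi v}\ \ (v\ne i),\qquad m_i=\widehat p_i,
$$

and define

$$
D=\prod_{e\text{ skipped}}(1-b_ea_e),\quad X=\sum_{e\text{ skipped}}b_ea_e,\quad M=\sum_{v\in\mathcal C}m_v,\quad \Phi=\sum_{v\in\mathcal C}m_v^2 .
$$

Since $b_ea_e\le\beta$, and by Cauchy–Schwarz,

$$
1-D\le X,\qquad D\ge e^{-X/(1-\beta)},\qquad M^2\le N\Phi. \tag{2}
$$

Lemma 6 below gives the exact formula

$$
\widehat p_i-p_i=\mathbb E[W(1-D)]. \tag{3}
$$

The upper bound of [18] follows from $D\le1$. When all $s_v\ge\delta$, formula (3) also yields the two estimates that the usual branching-process coupling provides, namely $(1-\delta)^{2r}$ and $O(\beta/\delta^2)$. These are small only when $\delta\gg1/r$ or $\delta\gg\sqrt\beta$, respectively. The results below need only $\delta\gg\beta^{2r/3}$.

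## 5. Influence Estimation with DMP

### 5.1 Influence estimation at any time

**Theorem 1 (Two-sided bound on general graphs).** *For every graph, every initial condition, every $T\le\infty$ and every node $i$,*

$$
\sqrt{p_i}\ \le\ \sqrt{\widehat p_i}\ \le\ \sqrt{p_i}+\frac{3\beta^r}{1-\beta}\sqrt{\chi_i}.
$$

*The same inequalities hold with $\sigma$, $\widehat\sigma$ and $\sum_i\chi_i$ in place of $p_i$, $\widehat p_i$ and $\chi_i$.*

The proof is in Appendix A. Large clusters enter $\chi_i$ only when they contain no seed, which is why the theorem remains informative for supercritical cascades. To state its explicit consequences, set

$$
\varepsilon=\frac{\beta^r}{(1-\beta)\,\delta^{3/2}} .
$$

**Corollary 2 (Certified estimates).** *The following hold for every $T\le\infty$.*

*(a) If $s_v\ge\delta>0$ for all $v$, then $p_i\le\widehat p_i\le(1+4\varepsilon)^2p_i$ for all $i$.*

*(b) Under the same hypothesis, draw a seed set $S$ according to $\mathbf s$ and run DMP with the fixed seeds $S$. Then*

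$$
\mathbb E_S\,|\widehat\sigma(S)-\sigma(S)|\le(8\varepsilon+16\varepsilon^2)\,\mathbb E_S\,\sigma(S).
$$

*(c) Let $\Lambda=\max_v\sum_u b_{uv}$ and $L=\sum_{t=0}^T\Lambda^t$. For every initial condition, including every fixed seed set,*

$$
\sqrt{\widehat p_i}-\sqrt{p_i}\le \frac{6\beta^rL^{5/2}}{1-\beta}.
$$

*Proof.* (a) For $h\ge0$, the AM–GM inequality gives

$$
e^h-1\ge\Big(h+\frac{h^5}{120}\Big)+\Big(\frac{h^2}2+\frac{h^4}{24}\Big)+\frac{h^3}6\ge\Big(\frac2{\sqrt{120}}+\frac2{\sqrt{48}}+\frac16\Big)h^3\ge\frac9{16}h^3 .
$$

If $W>0$, take $h=\log(1/W)\ge\delta N$ to get $WN^3\le\frac{16}9\delta^{-3}(1-W)$. This also holds if $W=0$. Hence $\chi_i\le\frac{16}9\delta^{-3}p_i$, and Theorem 1 applies.

(b) Harris's inequality states that nonnegative decreasing functions of independent variables satisfy $\mathbb E\prod_j g_j\ge\prod_j\mathbb E g_j$. Each factor on the right of (1) is decreasing in $S$. Induction on $t$ therefore gives $\mathbb E_S\,\widehat\sigma(S)\le\widehat\sigma(\mathbf s)$. Since $\mathbb E_S\,\sigma(S)=\sigma(\mathbf s)$ and $\widehat\sigma(S)\ge\sigma(S)$, the claim follows from (a).

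(c) The part of the search tree joining an ordered triple of nodes to $i$ consists of five arc-disjoint live paths of length at most $T$, some possibly trivial, arranged in one of three patterns. The probabilities of all paths of length at most $T$ into a given node sum to at most $L$. Summing over the five paths, starting at the leaves, gives $\chi_i\le\mathbb EN^3\le3L^5$. ∎

Part (a) replaces the requirement that the girth exceed $2T$ by one that does not involve $T$. For example, if $\beta\le1/2$ and $r\ge a\log_2 n$, a seeding density $n^{-a/2}$ gives relative error $O(n^{-a/4})$ at every node and every time. By monotonicity, (a) also implies that for *every* initial condition and every $\delta\in(0,1)$,

$$
\sigma(\mathbf s)\le\widehat\sigma(\mathbf s)\le(1+4\varepsilon)^2\,\sigma(\mathbf s\vee\delta),
$$

where $\mathbf s\vee\delta$ has entries $\max\{s_v,\delta\}$.

### 5.2 Influence estimation at infinite time

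Suppose now that $T=\infty$ and that transmission is *symmetric*, meaning $b_{uv}=b_{vu}$. The search reveals at most one arc of each edge, so $\mathcal C_i$ has the law of the cluster of $i$ in bond percolation. In this case the average error is small for a much sparser seeding.

**Theorem 3 (Symmetric transmission).** *Let transmission be symmetric, $T=\infty$, and $s_v\ge\delta>0$ for all $v$. On every graph,*

$$
0\le\frac{\widehat\sigma-\sigma}{n}\le\frac{32}{(1-\beta)^2}\cdot\frac\beta\delta .
$$

The proof is in Appendix B. Symmetry also lets us handle graphs that have a few short loops, as sparse random graphs do.

**Corollary 4 (Few short loops).** *In the setting of Theorem 3, let $r\ge1$ be arbitrary and let $U\subseteq V$ meet every cycle of length at most $2r$. Then $\widehat\sigma\le(1+4\varepsilon)^2(\sigma+|U|/\delta)$.*

*Proof.* Raise $s_v$ to $1$ on $U$. This does not decrease $\widehat\sigma$, and it makes Corollary 2(a) applicable with the given $r$. It increases $\sigma$ by the expected number of nodes in seedless clusters that meet $U$, which is at most $\sum_{v\in U}\mathbb E[W_vN_v]$. Finally,

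$$
\delta WN\le W\log(1/W)\le1-W, \tag{4}
$$

so each term is at most $1/\delta$. ∎

## 6. Worst-Case Instances

The next theorem shows that these rates describe the actual behavior of DMP.

**Theorem 5 (Optimality).** *There are absolute constants $c,\delta_0>0$ such that the following hold for $T=\infty$ and uniform seeding $s_v=\delta\in(0,\delta_0]$. In each instance all arcs have the same probability $b$, and the conclusion holds at every node.*

*(a) For each $\beta\in(0,1/4]$, some complete graph with $b\le\beta$ has $\widehat p_i/p_i\ge1+c\min\{1,\beta\delta^{-3/2}\}$.*

*(b) For each $\beta\in(0,1/4]$, some complete graph with $b\le\beta$ has $\widehat p_i-p_i\ge c\min\{1,\beta/\delta\}$.*

*(c) Let $b=\beta=1/q$ for a prime power $q\ge4$. For $r\in\{1,2,3,5\}$ there is a graph of girth greater than $2r$ on which $\widehat p_i\ge2p_i$ whenever $\delta\le c\beta^{2r/3}$. For every other $r$, the same holds whenever $\delta\le c\beta^{4r/3}$.*

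The proof is in Appendix C. Part (a) matches Corollary 2(a) for $r=1$ throughout the range $\varepsilon=O(1)$, and part (b) matches Theorem 3. Part (c) shows that long loops and small transmission probabilities, even together, do not guarantee a small relative error without a condition on the seeding or on the spread. It also shows that the third moment in Theorem 1 cannot be replaced by a lower one, since that would lower the exponent $3/2$ in Corollary 2(a).

## 7. Conclusions

The DMP upper bound comes with a lower bound at no further computational cost. Over all graphs with $\beta\le1/4$ and small seeding density $\delta$, the worst relative error tends to zero exactly when $\beta\delta^{-3/2}\to0$. For symmetric transmission at infinite time, the worst average error tends to zero exactly when $\beta/\delta\to0$.

These are worst-case guarantees. They are uninformative on networks that combine many triangles with moderate transmission probabilities, and they do not account for the very small errors measured in [18]. Two further questions remain open. One is whether Theorem 3 holds with $\beta^r$ in place of $\beta$. The other is whether the threshold $\beta^{2r/3}$ is sharp for every $r$. By Lemma 8, this would follow from the existence of $(q+1)$-regular graphs of girth greater than $2r$ on $O(q^r)$ nodes.

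## References

1. E. Abbe, S. Kulkarni, E. J. Lee. Generalized nonbacktracking bounds on the influence in independent cascade models. *JMLR* 21, 2020. Earlier version: arXiv:1706.05295.
2. M. Aizenman, D. Barsky. Sharpness of the phase transition in percolation models. *Comm. Math. Phys.* 108, 1987.
3. M. Aizenman, H. Kesten, C. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Comm. Math. Phys.* 111, 1987.
4. M. Aizenman, C. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.* 36, 1984.
5. Y. Alimohammadi, C. Borgs, A. Saberi. Algorithms using local graph features to predict epidemics. arXiv:2110.08961.
6. A. Allard, L. Hébert-Dufresne. On the accuracy of message-passing approaches to percolation in complex networks. arXiv:1906.10377.
7. C. Benson. Minimal regular graphs of girths eight and twelve. *Canad. J. Math.* 18, 1966.
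8. J. van den Berg, H. Kesten. Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22, 1985.
9. C. Borgs, J. Chayes, R. van der Hofstad, G. Slade, J. Spencer. Random subgraphs of finite graphs: I. The scaling window under the triangle condition. arXiv:math/0401069.
10. G. Cantwell, M. Newman. Message passing on networks with loops. *PNAS* 116, 2019.
11. W. Chen, C. Wang, Y. Wang. Scalable influence maximization for prevalent viral marketing in large-scale social networks. *KDD*, 2010.
12. G. Exoo, R. Jajcay. Dynamic cage survey. *Electron. J. Combin.*, DS16.
13. W. Feng, Y. Fu, H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523.
14. I. Horváth, D. Keliger. Accuracy criterion for mean field approximations of Markov processes on hypergraphs. arXiv:2201.02041.
15. T. Hutchcroft. Power-law bounds for critical long-range percolation below the upper-critical dimension. *Probab. Theory Relat. Fields* 181, 2021.
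16. B. Karrer, M. Newman. Message passing approach for general epidemic models. *Phys. Rev. E* 82, 2010.
17. D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
18. A. Lokhov, D. Saad. Scalable influence estimation without sampling. arXiv:1912.12749.
19. M. Milewska, R. van der Hofstad, B. Zwart. SIR on locally converging dynamic random graphs. arXiv:2501.09623.
20. A. Nachmias, Y. Peres. Critical percolation on random regular graphs. *Random Struct. Algorithms* 36, 2010.
21. M. Požar, M. Krész. Fast and scalable influence estimation in the independent cascade model: a unified framework. arXiv:2610.32502.

## Appendix A. Proof of Theorem 1

The proof uses two lemmas, both proved in Appendix D. Let $\gamma=(1-\beta)/8$.

**Lemma 6 (Messages along the exploration).**

$$
\mathbb E[WD]=1-\widehat p_i,\qquad \mathbb E\big[\sqrt{WD}\,e^{\gamma\Phi}\big]\le1 .
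$$

**Lemma 7 (Weight of the skipped arcs).**

$$
\mathbb E[WX]\le\beta^r\,\mathbb E[WNM]+\beta^{2r}\,\mathbb E[WN^2].
$$

*Proof of Theorem 1.* Let $x=\mathbb E[WX]$. The first part of Lemma 6 is (3), so $0\le\widehat p_i-p_i\le x$ by (2).

The second part, together with $\sqrt W\ge W$, (2) and $e^z\ge1+z$, gives

$$
1\ge\mathbb E\Big[W\Big(1+\gamma\Phi-\frac X{2(1-\beta)}\Big)\Big]=1-p_i+\gamma\,\mathbb E[W\Phi]-\frac{x}{2(1-\beta)} .
$$

Therefore $\mathbb E[W\Phi]\le(8p_i+4x)/(1-\beta)^2$. By (2) and Cauchy–Schwarz,

$$
\mathbb E[WNM]\le\mathbb E[WN^{3/2}\Phi^{1/2}]\le\sqrt{\chi_i\,\mathbb E[W\Phi]} .
$$

Put $R=\beta^r\sqrt{\chi_i}/(1-\beta)$. As $\mathbb E[WN^2]\le\chi_i$, Lemma 7 yields

$$
x\le R\sqrt{8p_i+4x}+R^2\le3R\sqrt{p_i}+2R\sqrt x+R^2\le3R\sqrt{p_i}+\frac x2+3R^2 .
$$

Thus $x\le6R\sqrt{p_i}+6R^2$, and $\widehat p_i\le p_i+x\le(\sqrt{p_i}+3R)^2$. The statement for $\sigma$ follows from the triangle inequality in $\ell^2(V)$. ∎

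## Appendix B. Proof of Theorem 3

For a nonempty set $A\subseteq V$, let $\mu(A)$ be the average of $\widehat p_v$ over $A$, and put

$$
F(A)=\min\{1,\beta|A|^2\mu(A)\}\prod_{v\in A}(1-s_v).
$$

Write $\mu=\mu(\mathcal C_i)$. A skipped arc $y\to v$ has both ends in $\mathcal C_i$ and satisfies $a_{yv}\le\widehat p_y$. Hence $X\le\beta N^2\mu$, and (2) and (3) give $\widehat p_i-p_i\le\mathbb EF(\mathcal C_i)$.

By symmetry, $\mathbb P(\mathcal C_i=A)$ is the same for all $i\in A$. Cauchy–Schwarz gives $|A|\le\mu(A)\sum_{i\in A}1/\widehat p_i$. Multiplying by $F(A)$ and this common probability, and summing over $A$, we obtain

$$
\widehat\sigma-\sigma\le\sum_i\mathbb EF(\mathcal C_i)\le\sum_i\frac{\mathbb E[\mu F(\mathcal C_i)]}{\widehat p_i}. \tag{5}
$$

Fix $i$, let $K=16/(1-\beta)^2$, and let $H$ be the event $\{\mu>K\beta N\}$. By (4),

$$
\mathbb E[\mu F;H^c]\le K\beta\,\mathbb E[WN]\le K\beta\,\widehat p_i/\delta. \tag{6}
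$$

Equation (1) gives $m_v\ge\widehat p_v-\beta$. On $H$ we therefore have $M\ge N(\mu-\beta)\ge\frac{15}{16}N\mu$, and so

$$
\Phi\ge\frac{N\mu^2}2,\qquad X\le\beta N^2\mu\le\frac{N\mu^2}K\le\frac{2\Phi}K,\qquad \sqrt D\ge e^{-\gamma\Phi/2}.
$$

Consequently $\sqrt D\,(e^{\gamma\Phi}-1)\ge2\sinh(\gamma\Phi/2)\ge\gamma\Phi$ on $H$. Lemma 6 now gives

$$
\gamma\,\mathbb E[\sqrt W\,\Phi;H]\le\mathbb E\big[\sqrt{WD}\,(e^{\gamma\Phi}-1)\big]\le1-\mathbb E[WD]=\widehat p_i .
$$

On $H$ we also have $\mu F\le\beta WN^2\mu^2\le2\beta WN\Phi$. Since $N\sqrt W\le Ne^{-\delta N/2}\le1/\delta$,

$$
\mathbb E[\mu F;H]\le\frac{2\beta\,\widehat p_i}{\gamma\delta}\le K\beta\,\widehat p_i/\delta. \tag{7}
$$

Substituting (6) and (7) in (5) gives $\widehat\sigma-\sigma\le2Kn\beta/\delta$. ∎

## Appendix C. Proof of Theorem 5

Here $c$, $C$ and all implied constants are positive and absolute. The following lemma is proved in Appendix D.

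**Lemma 8 (Regular graphs).** *Consider a $\Delta$-regular graph on $n$ nodes, with $T=\infty$, uniform seeding $\delta=1-e^{-h}\in(0,1/2]$, and a common transmission probability $b\le1/4$. Suppose that $(\Delta-1)b=1+\eta$ with $0\le\eta\le1$, and put $\theta=\eta+\sqrt\delta$.*

*(a) All messages have the same value $m$, and $m\asymp\widehat p_i\asymp\theta$. If $\eta=0$, then $\widehat p_i=\sqrt{2h}\,(1+O(b+\sqrt h))$.*

*(b) There is an absolute constant $c_0\in(0,1)$ such that $n\delta\theta\le c_0$ implies $p_i\le\widehat p_i/2$ for all $i$.*

*Proof of Theorem 5.* (a) Let $\rho=\beta\delta^{-3/2}$. First assume $\rho\le c_1$ for a sufficiently small constant $c_1$. Take the complete graph with $n-2=\lceil1/\beta\rceil$ and $b=1/(n-2)$. Then $b\in[\beta/2,\beta]$ and $\eta=0$.

Write $p(h)$ for the true marginal at seeding density $1-e^{-h}$. Corollary 2(a) and Lemma 8(a) give

$$
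p(jh)=\sqrt{2jh}\,\big(1+O(\rho+\sqrt\delta)\big),\qquad j=1,2,3 .
$$

Since $W=e^{-hN}$ and $2\sqrt2>1+\sqrt3$, for small $c_1$ and $\delta_0$ we get

$$
\mathbb E[W(1-W)^2]=2p(2h)-p(h)-p(3h)\ge c\sqrt\delta .
$$

The event $N\le2$ contributes at most $4\delta^2$ to this expectation.

Every edge inside $\mathcal C$ that is not in the search tree yields a skipped arc, directed from its earlier endpoint to its later one. For $N\ge3$ there are $(N-1)(N-2)/2\ge N^2/9$ such edges. Using $bm\ge c\rho\delta^2$ and $\delta N\ge1-W$, we find

$$
1-D\ge1-e^{-bmN^2/9}\ge c\rho(1-W)^2\qquad(N\ge3).
$$

Hence $\widehat p_i-p_i\ge c\rho\sqrt\delta$ by (3).

If $\rho>c_1$, use the same construction with the smaller value $c_1\delta^{3/2}$ in place of $\beta$. In both cases,

$$
\widehat p_i-p_i\ge c\min\{1,\rho\}\sqrt\delta,\qquad p_i\le\widehat p_i\le C\sqrt\delta, \tag{8}
$$

which proves (a).

(b) Let $c_2=c_0/6$ and require $\delta_0\le c_2^2$. If $\rho\le1/c_2$, the claim follows from (8), since $\rho\sqrt\delta=\beta/\delta$. Otherwise put $\beta'=\min\{\beta,\delta\}$ and $\eta=c_2\beta'/\delta$, so that $\sqrt\delta\le\eta\le1$. Take the complete graph with $n-2=\lceil2/\beta'\rceil$ and $b=(1+\eta)/(n-2)\le\beta$. Then $n\le3/\beta'$ and $n\delta\theta\le6c_2=c_0$. Lemma 8 gives $\widehat p_i-p_i\ge\widehat p_i/2\ge c\eta$, as required.

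(c) For $r\in\{1,2,3,5\}$ there is a $(q+1)$-regular graph of girth $2r+2$ with $2(1+q+\dots+q^r)\le3q^r$ nodes. These graphs are $K_{q+1,q+1}$ and the incidence graphs of projective planes, generalized quadrangles and generalized hexagons [7, 12]. For every $r$, the Erdős–Sachs theorem (see [12]) gives a $(q+1)$-regular graph of girth at least $2r+1$ with at most $4\sum_{t=1}^{2r-1}q^t\le3q^{2r}$ nodes. In each case $\eta=0$, so Lemma 8(b) applies as soon as $n\delta^{3/2}\le c_0$. ∎

## Appendix D. Proofs of technical Lemmas

*Proof of Lemma 6.* During the search, call a candidate arc of a discovered node *pending* if it has not yet been examined. Let

$$
Z=\prod_{v\text{ discovered}}(1-s_v)\prod_{e\text{ pending or skipped}}(1-b_ea_e).
$$

Initially $Z=1-\widehat p_i$, and at the end $Z=WD$. Skipping an arc does not change $Z$.

Suppose that $y\to v$ is revealed, and write $a=a_{yv}$ and $b=b_{yv}$. With probability $1-b$, the factor $1-ba$ is replaced by $1$. With probability $b$, it is replaced by the factors belonging to $y$ and its candidate arcs. Their product is $1-a$ by (1), and in this case $m_y=a$. Since $(1-b)+b(1-a)=1-ba$, the process $Z$ is a martingale. It has a bounded number of steps, which proves the first claim.

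For the second claim, we show that $\sqrt Z\exp\big(\gamma\sum_{v\text{ discovered}}m_v^2\big)$ is a supermartingale. Its initial value is at most $1$, because for $a\in[0,1]$,

$$
\sqrt{1-a}\;e^{\gamma a^2}\le e^{-a/2+a^2/8}\le1. \tag{9}
$$

Let $\xi=1-b+b\sqrt{1-a}$. Then

$$
(1-ba)-\xi^2=b(1-b)\big(1-\sqrt{1-a}\big)^2\ge b(1-\beta)a^2/4 .
$$

Dividing by $\sqrt{1-ba}+\xi\le2$ gives $\sqrt{1-ba}\ge\xi+b\gamma a^2$. From $e^z-1\le ze^z$ and (9) we also have $\sqrt{1-a}\,(e^{\gamma a^2}-1)\le\gamma a^2$. Therefore

$$
1-b+b\sqrt{1-a}\;e^{\gamma a^2}\le\xi+b\gamma a^2\le\sqrt{1-ba},
$$

which is the required one-step inequality. ∎

*Proof of Lemma 7.* We charge each skipped arc to paths of length $r$ that pass through it. A node counts as its own ancestor.

**Step 1: expanding the message of a skipped arc.** For $y\in\mathcal C$, let $f_y=\widehat p_y(T-d(y))$. If $y\to v$ is skipped, then $d(y)\le d(v)+1$, so $a_{yv}\le f_y$ by (1) and monotonicity in time. For the same reasons,

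$$
f_i=m_i,\qquad f_y\le m_y+b_{\pi y,y}\,f_{\pi y}\quad(y\ne i).
$$

Let $B_k(y)$ be the product of the transmission probabilities along $\pi^ky\to\dots\to\pi y\to y$, with $B_0(y)=1$. Iterate the last inequality $r$ times, or until the root is reached. Any remainder is at most $\beta^r$. With $\varphi_u=m_u+\beta^r$, this gives

$$
X\le\sum_{y\to v\text{ skipped}}\ \sum_{k=0}^{\min\{r-1,\,d(y)\}}b_{yv}\,B_k(y)\,\varphi_{\pi^ky}. \tag{10}
$$

**Step 2: assigning a path to each term.** Assume $W>0$, so that $\mathcal C$ lies in $G_0$. Let $y\to v$ be skipped, and let $o$ be the deepest common ancestor of $y$ and $v$. The edge $\{y,v\}$ is not in the search tree. It therefore closes a cycle, of length $d(y)+d(v)-2d(o)+1\ge2r+1$. As $d(y)\le d(v)+1$, it follows that $d(v)-d(o)\ge r$. Hence

$$
\text{none of } v,\pi v,\dots,\pi^{r-1}v\text{ is an ancestor of }y. \tag{11}
$$

To the term $(y\to v,k)$ of (10), assign the directed path

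$$
P:\quad u=\pi^ky\to\dots\to y\to v\to\pi v\to\dots\to\pi^{r-1-k}v=z .
$$

By (11), it is a simple path in $G_0$ with $r$ arcs. Exactly one of its underlying edges lies outside the search tree, so different terms receive different paths.

For a fixed path $P$, let $A_P$ be the event that $W>0$ and $P$ is assigned to some term. On $A_P$, the last $r-1-k$ arcs of $P$ have been revealed to be live. The first $k+1$ arcs have not been revealed: one is skipped, and the others point from a parent to its child. Given the whole search, $P$ is thus live with probability exactly $b_{yv}B_k(y)$. Define $F_P=W\varphi_u$ on $A_P$ and $F_P=0$ elsewhere. Then (10) gives

$$
\mathbb E[WX]\le\sum_P\mathbb E\big[F_P\,\mathbf 1\{P\text{ is live}\}\big], \tag{12}
$$

where the sum is over simple directed paths with $r$ arcs in $G_0$.

**Step 3: removing the path.** For a configuration $\omega$ of live arcs, let $\omega^P$ be obtained by making all arcs of $P$ live. By independence, the term of $P$ in (12) is at most $\beta^r\,\mathbb E F_P(\omega^P)$.

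Suppose that $\omega^P\in A_P$, and consider the search tree of $\omega^P$, whose arcs point from child to parent. The arcs of $P$ that belong to this tree have tails $\pi^jv$ with $0\le j<r-1-k$. These nodes are proper descendants of $z$, and by (11) they are not ancestors of $u$. So the tree paths of $u$ and $z$ use no arc of $P$, and both are live in $\omega$.

These two paths are lexicographically first shortest paths in $\omega^P$, so they are also lexicographically first shortest paths in the smaller configuration $\omega$. Thus $u,z\in\mathcal C(\omega)$, and $\varphi_u$ has the same value in both configurations. Moreover $\mathcal C(\omega)\subseteq\mathcal C(\omega^P)$, so $W(\omega)\ge W(\omega^P)$. We conclude that

$$
F_P(\omega^P)\le W(\omega)\,\varphi_u(\omega)\,\mathbf 1\{u,z\in\mathcal C(\omega)\}.
$$

Finally, each ordered pair $(u,z)$ is joined by at most one path with $r$ arcs in $G_0$, because two such paths would contain a cycle of length at most $2r$. Summing over pairs,

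$$
\mathbb E[WX]\le\beta^r\,\mathbb E\Big[W\sum_{u,z\in\mathcal C}\varphi_u\Big]=\beta^r\,\mathbb E\big[WN(M+\beta^rN)\big].\qquad∎
$$

*Proof of Lemma 8.* (a) By regularity, all messages are equal at every time. Their limit satisfies $1-m=e^{-h}(1-bm)^{\Delta-1}$, and $m\le\widehat p_i\le(1+b)m$. Taking logarithms,

$$
h+\eta m=\sum_{k\ge2}\big(1-(1+\eta)b^{k-1}\big)\frac{m^k}k .
$$

Each coefficient in parentheses lies in $[1/2,1]$. The right side is at least $m^2/4$, so $m\le4\eta+2\sqrt h$. If $m\le1/2$, the right side is at most $m^2$, so $m\ge\max\{\eta,\sqrt h\}$. If $m>1/2$, then $m\ge\theta/4$. Hence $m\asymp\theta$. For $\eta=0$ and small $h$, the equation reads $h=(1-b)m^2/2+O(m^3)$, which gives the expansion. For larger $h$ the expansion is trivial.

(b) We work with bond percolation. For an integer $k\ge2$, apply part (a) and $p_v\le\widehat p_v$ at seeding density $1/k$. Since $1-(1-1/k)^k\ge1-1/e$, every node $v$ satisfies

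$$
\mathbb P(N_v\ge k)\le C(\eta+k^{-1/2}). \tag{13}
$$

This is also true for $k=1$.

Suppose that $N_i\ge3k$, and root a spanning tree of the cluster at $i$. Choose a deepest node whose subtree has at least $k$ edges. Each branch below this node has at most $k$ edges, so some union of its branches has between $k$ and $2k-1$ edges. The remaining edges form a tree that contains $i$ and has at least $k$ edges. Thus the events $\{N_i\ge k\}$ and $\{\max_vN_v\ge k\}$ are witnessed by disjoint sets of live edges.

The van den Berg–Kesten inequality [8] states that two increasing events have disjoint witnesses with probability at most the product of their probabilities. Markov's inequality gives $\mathbb P(\max_vN_v\ge k)\le k^{-1}\sum_v\mathbb P(N_v\ge k)$. With (13), we obtain

$$
\mathbb P(N_i\ge3k)\le C\,\frac nk\,(\eta+k^{-1/2})^2 .
$$

Let $\delta\le\alpha\le1$ and $k=\lceil\alpha/\delta\rceil$. Then

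$$
p_i\le\delta\sum_{j=1}^{3k}\mathbb P(N_i\ge j)+\mathbb P(N_i\ge3k)\le C\theta\Big(\sqrt\alpha+\frac{n\delta\theta}{\alpha^2}\Big).
$$

Choose first $\alpha$ and then $c_0$ to be small constants. The hypothesis $n\delta\theta\le c_0$ implies $\delta\le c_0^{2/3}\le\alpha$, so the last bound applies. Since $\widehat p_i\ge c\theta$, it gives $p_i\le\widehat p_i/2$. ∎
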